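# A Short Consistency Proof for Bayesian Concept Bottleneck Models with LLM Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

BC-LLM learns a concept bottleneck model by letting a language model propose concepts and testing them on held-out data. Its main theorem (Feng et al., 2025) asserts that every stationary distribution of the sampler concentrates on the optimal concepts, even if the proposals agree with no prior. We give a short proof from Hoeffding's inequality and one line of the stationarity equation. For the single-try update it yields the full theorem, with an exponential rate. For the multiple-try update, which the original proof does not treat, we show that the assertion is false as stated. The same short proof establishes it when proposal probabilities are at least $e^{-o(n)}$, and no exponentially small lower bound suffices in general.

## 1 Introduction

Concept Bottleneck Models (CBMs) predict a label from a few interpretable features [2]. Feng, Kothari, Zier, Singh and Tan [1] introduced BC-LLM, a Metropolis-within-Gibbs sampler in which a Large Language Model (LLM) suggests these features. Their Theorem 3.1 says that the sampler asymptotically selects the best concepts, whether or not the LLM behaves like a Bayesian.

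The difficulty is that inconsistent proposals leave no formula for the stationary distribution. The proof in [1] decomposes the chain into components, inverts a block of its transition matrix, and bounds operator norms. It controls the likelihoods with Talagrand's comparison inequality for sub-Gaussian processes.

We show that none of these tools is needed. Our contributions are as follows.

- **The Markov chain argument is a scalar inequality.** One sweep leaves the optimal set with exponentially small probability and enters it with probability $e^{-o(n)}$. The ratio bounds the stationary mass outside the set.
- **The statistical argument uses one parameter value per model.** Hoeffding's inequality at the population optimum is enough, with no chaining or covering argument.
- **The multiple-try case is corrected.** The original assumptions do not imply its consistency. We give a counterexample and prove consistency under a lower bound on proposal probabilities. A small change to the update removes the need for this bound.

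## 2 Related work

The only earlier proof we know is that of [1]. We keep its plan of comparing held-out likelihoods with population values, its use of concavity, and its observation that $K$ greedy replacements reach the optimum. We use none of its results.

Our argument also avoids three problematic steps in that proof. First, it invokes detailed balance, which is established there only for consistent proposals. Second, it bounds the Euclidean operator norm of a nonnegative matrix by the largest row sum, which fails for $\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$. Third, it takes greedy moves to be accepted with probability one, although no gap between suboptimal models is assumed.

Our tools are classical. Extending a local bound by convexity is the method of Hjort and Pollard [3], and Barber, Drton and Tan [4] use score and Hessian bounds to control many marginal likelihoods at once. Bounding a marginal likelihood below by the prior mass of a neighborhood goes back to Schwartz [5] and is also done in [1]. Comparing the costs of entering and leaving a set is standard in stochastic stability, as in Ellison [6].

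Finally, multiple-try Metropolis is due to Liu, Liang and Wong [7]. Martino and Louzada [8] describe how it can stall in the tail of a proposal distribution. Our counterexample shows that, with inconsistent proposals, such stalling can also put the stationary mass on the wrong models.

## 3 Method: Comparing entry and exit

The data are $n$ pairs $(x_i,y_i)$. A concept $c$ is a feature $\phi_c(x)$. A vector $\mathbf c=(c_1,\dots,c_K)$ gives features $\Phi_{\mathbf c}=(\phi_{c_1},\dots,\phi_{c_K})$ and the logistic model $p(Y=1\mid x,\theta,\mathbf c)=\sigma(\theta^\top\Phi_{\mathbf c}(x))$. Define

$$L(\mathbf c)=\max_\theta\mathbb E\log p(Y\mid X,\theta,\mathbf c),\qquad \mathcal C^*=\operatorname{argmax}_{\mathbf c}L(\mathbf c).$$

For a prior $\mu$ on $\theta$ and index sets $T,S\subseteq[n]$, the marginal and held-out likelihoods are

$$Z_T(\mathbf c)=\int\prod_{i\in T}p(y_i\mid x_i,\theta,\mathbf c)\,\mu(d\theta),\qquad p_S(\mathbf c)=\frac{Z_{[n]}(\mathbf c)}{Z_S(\mathbf c)}.$$

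As in the analysis of [1], we omit the intercept and work on the set $\mathcal C_{n,K}$ of vectors of $K$ distinct concepts from the pool $\mathcal C_n$ of possible proposals. Appendix C covers intercepts and repeated concepts.

### 3.1 Review: The split-sample updates

Fix $K$, a number of tries $M$, and $\omega\in(0,1)$. To update coordinate $k$, the sampler draws a split $S$ of size $\lfloor\omega n\rfloor$. It then draws candidates $z_1,\dots,z_M$ from a distribution $Q_S(\cdot\,;\mathbf c_{-k})$, which may depend on the data. Put $z_0=c_k$ and

$$p_j=p_S((z_j,\mathbf c_{-k})),\qquad q_j=Q_S(z_j;\mathbf c_{-k}),\qquad w_j=p_jq_j,\qquad W=\sum_{j=1}^Mw_j.$$

*Single-try update ($M=1$).* Accept $z_1$ with probability $\min\{1,p_1/p_0\}$.

*Multiple-try update ($M\ge2$).* Select $j\ge1$ with probability $w_j/W$, and accept $z_j$ with probability $\min\{1,\,q_0W/[q_j(W-w_j+w_0)]\}$.

These are Algorithms 2 and 3 of [1]. A *sweep* updates $k=1,\dots,K$ in turn. Let $\Pi_n$ be the set of distributions invariant under a sweep. It includes every distribution invariant under the individual updates.

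### 3.2 Consistency: One bound for both updates

For the single-try update, set $\underline q_n=1$. For the multiple-try update, let $\underline q_n$ be the minimum of $Q_S(c_k;\mathbf c_{-k})$ over states, coordinates and splits.

**Theorem 3.1.** *Under Assumption A.1, with $\Delta$ the gap in $L$ between optimal and other states,*

$$\sup_{\pi\in\Pi_n}\bigl(1-\pi(\mathcal C^*)\bigr)\le\underline q_n^{-K}\exp\{-(1-\omega)\Delta n+o_P(n)\}.$$

*In particular, $\inf_{\pi\in\Pi_n}\pi(\mathcal C^*)\to1$ in probability for the single-try update. The same holds for the multiple-try update if $\log(1/\underline q_n)=o_P(n)$.*

Assumption A.1 asks no more than [1] does. Appendix A contains the entire proof.

### 3.3 Putting it together: Repairing the multiple-try update

The proof does not require the numbers $q_j$ in the update to be the true proposal probabilities. It needs only that they lie in $[\underline q_n,1]$. Thus, if each $q_j$ is replaced by $\max\{q_j,1/n\}$, the multiple-try sampler is consistent under the original assumptions alone. The same is true if each $q_j$ is replaced by $1$. For consistent proposals, that choice gives the usual importance weights [8].

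## 4 A counterexample for the multiple-try update

Take $K=2$ and $M\ge2$, with independently drawn candidates. Let $X$ be uniform on $\{a,b,u\}$, and let the three concepts be the indicators $\phi_c(x)=\mathbf 1\{x=c\}$. Give $Y$ log-odds $2s,s,0$ at $a,b,u$, where $s>0$. For $t\in[0,1/2]$, use the following proposal probabilities.

| Other concept | Propose $a$ | Propose $b$ | Propose $u$ |
|---|---|---|---|
| $a$ | $0$ | $1-t^2$ | $t^2$ |
| $b$ | $1/2$ | $0$ | $1/2$ |
| $u$ | $1-t$ | $t$ | $0$ |

Write $g_c=\frac13\{\log2-H(Y\mid X=c)\}$, where $H$ is entropy, so that $g_a>g_b>g_u=0$. Then $L(\mathbf c)$ is $-\log 2$ plus the sum of $g_c$ over the distinct entries of $\mathbf c$. Hence $\mathcal C^*=\{(a,b),(b,a)\}$, with gap $g_b$.

The best partner of $a$ is $b$, the best partner of $b$ or $u$ is $a$, and each is proposed with probability at least $1/2$. The optimal coefficients have norm at most $3s$, and the second moment matrices equal $I/3$. With a Gaussian prior and any admissible family of splits, all the assumptions of [1] hold.

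**Proposition 4.1.** *Consider the multiple-try update in this example.*

*(a) If $t=0$, then $\inf_{\pi\in\Pi_n}\pi(\mathcal C^*)=0$ for every dataset.*

*(b) For each $\rho>0$ there is $s>0$ with the following property. For $t=e^{-\rho n/2}$ and large $n$, we have $\underline q_n=e^{-\rho n}$, the chain is irreducible, and its stationary distribution satisfies $\pi(\mathcal C^*)\to0$ in probability.*

For (a), consider the state $(u,a)$. An update of $u$ has $q_0=0$ and $W-w_j>0$, so it always rejects. An update of $a$ proposes only $a$. The point mass at $(u,a)$ is therefore invariant under both updates. Part (b) is proved in Appendix B.

## 5 Discussion

Consistency of BC-LLM needs only that leaving the optimum be exponentially less likely than reaching it. Log-likelihood estimates with error $o(n)$ are enough to show this. The single-try theorem of [1] follows in full. Its multiple-try counterpart needs a further condition, because the acceptance probability contains the proposal probability of the current concept.

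*Future work.* Our lower bound on proposal probabilities has the best possible rate, but it is not necessary for every proposal mechanism (see Appendix D). We do not characterize all the proposals for which the unmodified multiple-try update is consistent.

# Appendix

## A Proof of Theorem 3.1

**Assumption A.1.** The positive constants $\gamma,\Delta,\eta,R,\lambda$ do not depend on $n$.

1. The data are i.i.d., $Y\in\{0,1\}$, concepts take values in $[0,1]$, and $\mu=\mathcal N(0,\gamma^2I)$.
2. $\mathcal C^*$ consists of the permutations of one vector $\mathbf c^*$, and $L(\mathbf c)\le L(\mathbf c^*)-\Delta$ for $\mathbf c\notin\mathcal C^*$.
3. The pool $\mathcal C_n$ and the family $\mathcal S_n$ of possible splits are nonrandom and have size $e^{o(n)}$.
4. Each $\mathbf c_{-k}$ has a *best replacement*: an entry $z$ of $\mathbf c^*$, absent from $\mathbf c_{-k}$, that maximizes $L((z,\mathbf c_{-k}))$ over all concepts. With probability tending to one, $Q_S(z;\mathbf c_{-k})\ge\eta$ for all $\mathbf c_{-k}$ and $S$.
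5. For each $\mathbf c\in\mathcal C_{n,K}$, the maximizer defining $L(\mathbf c)$ has norm at most $R$, and $\mathbb E[\Phi_{\mathbf c}\Phi_{\mathbf c}^\top]\succeq\lambda I$.

These are the ten conditions of [1], regrouped, together with the range $[0,1]$ used in its proof. Items 3 and 4 are slightly weaker than the originals.

**Proof of Theorem 3.1.** Assume $\underline q_n>0$, since otherwise the bound is vacuous. Let $m=n-\lfloor\omega n\rfloor$ and

$$D=\max_{\mathbf c\in\mathcal C_{n,K},\,S\in\mathcal S_n}|\log p_S(\mathbf c)-mL(\mathbf c)|.$$

Proposition A.2 below shows that $D=o_P(n)$. Fix a dataset on which item 4 holds.

*Step 1: One update.* Given the split and the candidates, let $r_j$ be the probability that candidate $j$ is selected and accepted. For $M=1$, we have $r_1=p_1/\max\{p_0,p_1\}$. For $M\ge2$,

$$r_j=\min\left\{\frac{q_jp_j}{W},\ \frac{q_0p_j}{W-w_j+w_0}\right\}.\tag{1}$$

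Both denominators are at most $M\max_{0\le i\le M}p_i$, and the second is at least $q_0p_0$. So for every $M$,

$$\frac{\underline q_n}{M}\cdot\frac{p_j}{\max_{0\le i\le M}p_i}\le r_j\le\frac{p_j}{p_0}.\tag{2}$$

*Step 2: Leaving.* A move from $\mathcal C^*$ to its complement has $p_j/p_0\le e^{2D-m\Delta}$. A sweep considers $KM$ candidates. By (2), a sweep started in $\mathcal C^*$ ends outside it with probability at most

$$\varepsilon_{\rm out}=KMe^{2D-m\Delta}.$$

*Step 3: Entering.* In any update, $z_1$ is the best replacement with probability at least $\eta$, and in that case $p_1\ge e^{-2D}\max_ip_i$. By (2), from any starting state, all $K$ updates of a sweep return their best replacements with probability at least

$$\varepsilon_{\rm in}=(\eta\,\underline q_ne^{-2D}/M)^K.$$

Each of these updates installs an entry of $\mathbf c^*$ different from those installed before it. Such a sweep therefore ends in $\mathcal C^*$.

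*Step 4: Stationarity.* Let $\pi\in\Pi_n$ and $x=1-\pi(\mathcal C^*)$. Running one sweep from $\pi$ gives $x\le\varepsilon_{\rm out}+(1-\varepsilon_{\rm in})x$. Hence

$$x\le\frac{\varepsilon_{\rm out}}{\varepsilon_{\rm in}}=KM\left(\frac{M}{\eta\,\underline q_n}\right)^Ke^{2(K+1)D-m\Delta}.$$

Since $m\ge(1-\omega)n$ and $D=o_P(n)$, the theorem follows. ∎

The remaining proposition uses Hoeffding's inequality [9]: an average of $N$ independent variables in $[-B,B]$ differs from its mean by more than $\tau$ with probability at most $2e^{-N\tau^2/(2B^2)}$.

**Proposition A.2 (Held-out likelihoods).** *Under items 1, 3 and 5 of Assumption A.1, $D=o_P(n)$.*

**Proof.** Put $\kappa=\frac\lambda4\sigma'((R+1)\sqrt K)$ and fix $0<\delta\le\kappa$. Fix a state $\mathbf c$, with population maximizer $\theta^*$, and a set $T$ of $N$ observations. Write $\Phi_i=\Phi_{\mathbf c}(x_i)$. The average log-likelihood $f$ over $T$ satisfies

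$$\nabla f(\theta)=\frac1N\sum_{i\in T}(y_i-\sigma(\theta^\top\Phi_i))\Phi_i,\qquad\nabla^2f(\theta)=-\frac1N\sum_{i\in T}\sigma'(\theta^\top\Phi_i)\Phi_i\Phi_i^\top.$$

So $f$ is concave and $\sqrt K$-Lipschitz.

The averages $f(\theta^*)$, $\nabla f(\theta^*)$ and $\widehat\Sigma=N^{-1}\sum_{i\in T}\Phi_i\Phi_i^\top$ have means $L(\mathbf c)$, $0$ and $\mathbb E[\Phi_{\mathbf c}\Phi_{\mathbf c}^\top]$. Their summands have entries bounded in absolute value by $1+R\sqrt K$. Apply Hoeffding's inequality to each entry with $\tau=\delta/K$. Except with probability $Ce^{-\beta N}$,

$$|f(\theta^*)-L(\mathbf c)|\le\delta,\qquad\|\nabla f(\theta^*)\|\le\delta,\qquad\widehat\Sigma\succeq(\lambda-\delta)I\succeq\tfrac\lambda2I.$$

Here and below, $C,C',\beta>0$ depend only on $\delta,K,R,\gamma$.

On this event, $\nabla^2f\preceq-2\kappa I$ within distance $1$ of $\theta^*$. Taylor's theorem gives

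$$f(\theta^*+h)-f(\theta^*)\le\delta\|h\|-\kappa\|h\|^2\qquad(\|h\|\le1).\tag{3}$$

The left side is thus at most $\delta$ on the unit ball and at most $0$ on its boundary. By concavity it is also at most $0$ outside the ball. Hence $f\le L(\mathbf c)+2\delta$ everywhere.

In the other direction, the Lipschitz bound gives $f\ge L(\mathbf c)-2\delta$ within distance $\delta/\sqrt K$ of $\theta^*$. This ball has prior mass at least $e^{-C'}$, because $\|\theta^*\|\le R$. Since $Z_T(\mathbf c)=\int e^{Nf}d\mu$, we obtain

$$\mathbb P\bigl(|\log Z_T(\mathbf c)-NL(\mathbf c)|>2\delta N+C'\bigr)\le Ce^{-\beta N}.\tag{4}$$

There are $e^{o(n)}$ pairs $(\mathbf c,T)$ with $T\in\mathcal S_n\cup\{[n]\}$, and each has $N\ge\lfloor\omega n\rfloor$. As $p_S=Z_{[n]}/Z_S$, a union bound gives $D\le4\delta n+2C'$ with probability tending to one. Finally, $\delta$ can be arbitrarily small. ∎

## B Proof of Proposition 4.1(b)

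For $t>0$, each update can return either admissible concept. Single-coordinate changes connect the six states, so the chain is irreducible. The table gives $\underline q_n=t^2$.

Let $\Lambda=\max_{S,\mathbf c,\mathbf c'}p_S(\mathbf c)/p_S(\mathbf c')$. By Proposition A.2, $\Lambda\le e^{ng_a+o_P(n)}$. Choose $s$ so small that $8g_a<\rho$. Then $\Lambda^4t\to0$ in probability. We compare entry and exit for the set $\mathcal T=\{(u,a),(a,u)\}$.

*Step 1: Leaving.* Consider an update of $a$ in a state of $\mathcal T$. All candidates equal $b$ with probability $t^M\le t^2$. Otherwise some candidate is $a$, and the first term of (1) gives $r_j\le2\Lambda t$ for each candidate equal to $b$. The expected number of such candidates is $Mt$.

Now consider an update of $u$. Some candidate equals $u$ with probability at most $Mt^2$. Otherwise all equal $b$, and the second term of (1) gives $r_j\le2t^2$ for each.

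Either update therefore leaves $\mathcal T$ with probability at most $3M\Lambda t^2$.

*Step 2: Entering.* By (1), an update returns any given concept of proposal probability at least $1/2$ with probability at least $\min\{q_0,1/2\}/(2M\Lambda)$. From the four states outside $\mathcal T$, follow these paths, updating the first coordinate first:

$$(a,b)\text{ or }(u,b)\to(u,b)\to(u,a),\qquad(b,u)\to(a,u),$$

$$(b,a)\to(b,a)\to(b,u)\to(a,u).$$

Each path has one step with $q_0=t$ and at most two others, which have $q_0\ge1/2$. So each has probability at least $t/(4M\Lambda)^3$.

*Step 3: Stationarity.* With probability tending to one, $12M\Lambda t^2\le1/2$. On this event, two sweeps started outside $\mathcal T$ end inside it with probability at least $t/[2(4M\Lambda)^3]$. Started inside, they end outside with probability at most $12M\Lambda t^2$. Step 4 of Appendix A, applied to two sweeps, gives

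$$\pi(\mathcal C^*)\le1-\pi(\mathcal T)=O(\Lambda^4t)\to0.\qquad∎$$

## C Relaxing the Conventions

**Intercept.** Append a constant coordinate to $\Phi_{\mathbf c}$ and read item 5 for the extended vector. Proposition A.2 then applies in dimension $K+1$.

**Repeated concepts.** Suppose that states may contain repeats, with $\underline q_n$ defined over the enlarged state space and item 5 still assumed only for distinct concepts. Only (4) needs checking.

Summing the coefficients of equal concepts gives a model with fewer, distinct concepts and one of finitely many Gaussian priors. Extend its concepts to a vector in $\mathcal C_{n,K}$, with population log-likelihood $F$ and maximizer $\theta^*$. The smaller second moment matrix is a principal submatrix of the larger, so its eigenvalues are at least $\lambda$.

Inequality (3) holds for $F$ with $\delta=0$. By concavity and $F\le0$, we get $F(\theta^*+h)\le-\kappa\|h\|$ for $\|h\|\ge1$. As $F(0)=-\log2$, the smaller model has a maximizer of norm at most $R+1+1/\kappa$. The proof of (4) applies with this radius.

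**Unrestricted splits.** Consistency does not require the bound on $|\mathcal S_n|$. Let $S$ have any distribution on sets of size $\lfloor\omega n\rfloor$ that is independent of the data, such as the uniform distribution. Call $S$ *$\delta$-bad* if $\max_{\mathbf c}|\log p_S(\mathbf c)-mL(\mathbf c)|>\delta n$.

By (4) and a union bound over $\mathbf c$, each fixed split is $\delta$-bad with exponentially small probability. By Markov's inequality, with probability tending to one the data are such that drawing a $\delta$-bad split is exponentially unlikely.

Taking $\delta=(1-\omega)\Delta/4$ in Step 2 of Appendix A bounds the exit probability by $e^{-\tau n}$ for some $\tau>0$ and large $n$. Taking $\delta=\tau/(4K)$ in Step 3 bounds the entry probability below by $(\eta\underline q_n/(2M))^Ke^{-\tau n/2}$. Step 4 then gives $1-\pi(\mathcal C^*)=O(\underline q_n^{-K}e^{-\tau n/2})$.

## D The Multiple-Try Update with Consistent Proposals

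Exact partial posteriors may assign exponentially small probabilities, so we treat them separately.

**Proposition D.1.** *Suppose Assumption A.1 holds, the candidates are independent, and $Q_S$ gives the conditionals of the partial posterior $\pi_S$ under a positive prior on $\mathcal C_{n,K}$. Then the bound of Theorem 3.1 holds without the factor $\underline q_n^{-K}$.*

**Proof.** Assume $|\mathcal C_n|>K$, since otherwise every state is optimal. We first verify the observation of [1] that the posterior $\pi\propto\pi_Sp_S$ is stationary. For fixed $S$ and $\mathbf c_{-k}$, it is proportional to the weight $w$. With $V=\sum_{j\ge2}w_j$, (1) gives

$$w_0q_1r_1=w_0w_1\min\left\{\frac{q_1}{w_1+V},\frac{q_0}{w_0+V}\right\}.$$

This is symmetric in $z_0$ and $z_1$, so averaging over the other candidates gives detailed balance. Each update can stay put or make any admissible replacement. The chain is therefore irreducible, and $\Pi_n=\{\pi\}$.

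A best replacement multiplies $\pi_S$ by at least $\eta$. Making $K$ such replacements from a mode of $\pi_S$ shows that $\pi_S(\mathcal C^*)\ge(\eta/|\mathcal C_n|)^K=e^{-o(n)}$. Hence

$$1-\pi(\mathcal C^*)\le\frac{e^{2D-m\Delta}}{\pi_S(\mathcal C^*)}\le e^{-(1-\omega)\Delta n+o_P(n)}.\qquad∎$$
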